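# A Short Convergence Proof for Private Decentralized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Johansson and Shi (2022) proved a convergence theorem for decentralized dual averaging with perturbed subgradients and deduced a bound on its utility loss. We reprove both at full strength from one telescoping inequality, obtained by testing the optimality of each node's iterate at the next iterate of a random neighbor. The inequality is used in two ways: *i*) on a one-node network, it gives their theorem after a short comparison; *ii*) on the actual network, it gives the same bound directly for the averaged output, and hence the utility bound, with no auxiliary sequence and no consensus-error recursion. We also show that their noise calibration can fail to give privacy on short runs, and prove that it does give privacy on long runs, which is all the utility bound needs.

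*Keywords:* Dual averaging, decentralized optimization, strong convexity, spectral gap, differential privacy.

## 1. INTRODUCTION

In decentralized dual averaging (DDA), each node of a network accumulates subgradients, averages the accumulated vector with its neighbors, and obtains its model by solving a regularized linear problem. The method is due to Duchi et al. (2012), building on Nesterov (2009). Liu et al. (2022) added Gaussian noise and increasing weights to treat strongly convex empirical risk minimization under differential privacy (DP). Their main result, Theorem 2 of that paper, is an explicit convergence bound. It leads to a utility loss of order $m\log(1/\delta)/(q^2\epsilon^2)$ in dimension $m$ with $q$ samples per node.

The known proof follows Duchi et al. (2012). It introduces an auxiliary sequence driven by the average dual variable and proves a regret bound for it. It then bounds the disagreement of the dual variables and transfers this bound to the models through the Lipschitz continuity of the minimizer map. The utility bound takes a further transfer, from the auxiliary sequence back to the outputs. The conference paper omits the proofs of its two main lemmas, which occupy separate appendices of the extended version (Liu et al., 2023). Recent treatments of related methods also go through an auxiliary sequence (Yuan et al., 2024; Wan et al., 2026). *How much of this apparatus is needed?*

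In this work, we use only the quadratic growth of a strongly convex function around its minimizer, applied along a random edge of the network. The resulting inequality telescopes and leaves a negative square. That single square pays for the subgradient step, the noise, and the disagreement between nodes. For the outputs of the algorithm, and so for the utility bound, the auxiliary sequence, the dual disagreement bound and both transfers disappear. The original statement about the auxiliary sequence follows from the one-node case of the same inequality. For that statement we retain the classical comparison with the local iterates, in a form that takes a few lines.

Two ingredients have precedents. Testing a minimizer at its successor is the "be-the-leader" argument of online learning (Kalai and Vempala, 2005; McMahan, 2017), and on one node our inequality is the familiar bound for regularized dual averaging (Xiao, 2009). The closest network argument we know is that of Yu et al. (2018, Lemmas 2 and 3). For a Bregman method of multipliers, they show that averaging in the dual space lowers a potential by an edge-weighted term, and they bound that term below by a variance. Our contribution is to perform the two steps in one inequality for DDA.

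Section 2 fixes the setting and Section 3 states the results. The convergence proof is in Appendix B and is independent of the privacy proof in Appendix A. Theorems and corollaries are numbered as in Liu et al. (2022).

## 2. PRELIMINARIES

### 2.1 Basic Setup

There are $n$ nodes, linked by a symmetric doubly stochastic matrix $W=(w_{ij})$. Node $i$ holds a dataset $D_i$ of $q_i$ samples, and $q=\min_i q_i$. The problem is to minimize over $\mathbb R^m$

$$F=f+h,\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad f_i(x)=\frac1{q_i}\sum_{\xi\in D_i}l_i(x,\xi). \tag{1}$$

We write $x^*$ for the minimizer. A bar denotes an average over nodes, as in $\bar x=n^{-1}\sum_i x_i$.

### 2.2 The DDA Recursion

Let $d\ge0$ be closed and $1$-strongly convex on $\operatorname{dom}(h)$. Let $a(t)>0$ and $\gamma(t)\ge0$ be non-decreasing, and put

$$A(t)=\sum_{\tau=1}^t a(\tau),\qquad R_t=A(t)h+\gamma(t)d,\qquad R_0=0.$$

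Given input vectors $\zeta_i(t)$, DDA starts from $z_i(1)=0$ and iterates

$$x_i(t)=\operatorname*{argmin}_x\{\langle z_i(t),x\rangle+R_t(x)\}, \tag{2}$$

$$z_i(t+1)=\sum_{j=1}^n w_{ij}\big(z_j(t)+a(t)\zeta_j(t)\big). \tag{3}$$

Node $i$ outputs $\tilde x_i(t)=A(t)^{-1}\sum_{\tau\le t}a(\tau)x_i(\tau)$.

### 2.3 Differential Privacy

*Definition 1.* Two collections of datasets $D,D'$ are neighbors if one is obtained from the other by replacing a single sample. A run of $T$ iterations is $(\epsilon,\delta)$-DP if

$$\Pr\nolimits_D[\mathcal O]\le e^\epsilon\Pr\nolimits_{D'}[\mathcal O]+\delta$$

for all neighbors $D,D'$ and all events $\mathcal O$ determined by $\{z_i(t):i\le n,\ t\le T\}$.

## 3. DIFFERENTIALLY PRIVATE DDA

### 3.1 Private DDA with Subgradient Perturbation

The algorithm of Liu et al. (2022) is (2)–(3) with

$$\zeta_i(t)=\hat g_i(t)+\nu_i(t),\qquad \hat g_i(t)\in\partial l_i(x_i(t),\xi_i(t)),\qquad \nu_i(t)\sim\mathcal N(0,\sigma^2I_m). \tag{4}$$

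Here $\xi_i(t)$ is uniform on $D_i$, all samples and noises are independent, and subgradients are selected by a fixed measurable rule.

### 3.2 Privacy Guarantee

*Assumption 1.* (Lipschitz Losses). Each $l_i(\cdot,\xi)$ is $L$-Lipschitz on $\operatorname{dom}(h)$, and the selected subgradients have norm at most $L$.

The subgradient bound is automatic in the interior of $\operatorname{dom}(h)$. Both it and the normalization $d\ge0$ are used tacitly in Liu et al. (2022).

*Theorem 1.* (Privacy Guarantee). Let Assumption 1 hold, $0<\epsilon\le1$ and $0<\delta\le1/3$. There is a constant $c=c(m,\epsilon,\delta)$ such that the algorithm is $(\epsilon,\delta)$-DP whenever $T\ge c^2q^2$ and

$$\sigma^2\ge\frac{12L^2T\log(1/\delta)}{q^2\epsilon^2}. \tag{5}$$

*Remark 1.* Liu et al. (2022) state this for every $T$, using the sensitivity $2L/q$. A single sampled subgradient can change by $2L$, however, and the unrestricted statement is false. Take $n=m=L=a(1)=\epsilon=1$, $l(x,\xi)=\xi x$, $T=2$, $q=1000$ and $\delta=1/4000$. Equality in (5) gives $\sigma^2<2\cdot10^{-4}$. If all samples are $0$, the event $z(2)>1/2$ has probability at most $e^{-1/(8\sigma^2)}<e^{-625}$. If one sample is changed to $1$, its probability is at least $1/2000>e\cdot e^{-625}+\delta$. The extended version (Liu et al., 2023) uses a different calibration and also imposes a lower bound on $T$.

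### 3.3 Privacy-Utility Tradeoff

*Assumption 2.* (Spectral Gap). The second largest singular value $\beta$ of $W$ is less than $1$. Thus, for any vectors $v_1,\dots,v_n$,

$$\sum_i\Big\|\sum_j w_{ij}v_j-\bar v\Big\|^2\le\beta^2\sum_j\|v_j-\bar v\|^2. \tag{6}$$

*Assumption 3.* (Convexity). The function $h$ is proper, closed and $\mu$-strongly convex with $\mu>0$. Each $l_i(\cdot,\xi)$ is convex on $\operatorname{dom}(h)$.

The auxiliary sequence and its weighted average are

$$y(t)=\operatorname*{argmin}_x\{\langle\bar z(t),x\rangle+R_t(x)\},\qquad \tilde y(t)=\frac1{A(t)}\sum_{\tau=1}^t a(\tau)y(\tau).$$

For the iterates that the nodes actually compute, set

$$\tilde x(t)=\frac1n\sum_i\tilde x_i(t),\qquad \Delta(t)=f(\bar x(t))+\frac1n\sum_i h(x_i(t))-F(x^*).$$

Finally, let $G=\sqrt{L^2+m\sigma^2}$, $\lambda(t)=\mu A(t)+\gamma(t)$, and

$$B_t(K)=\frac1{A(t)}\Big(\gamma(t)d(x^*)+K\sum_{\tau=1}^t\frac{a(\tau)^2}{\lambda(\tau)}\Big).$$

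*Theorem 2.* (Convergence). Under Assumptions 1–3, the following hold for all $\sigma\ge0$ and $t\ge1$.

*i*) With $K_1=\dfrac{G^2}2+\dfrac{2\beta LG}{1-\beta}$,

$$\mathbb E[F(\tilde y(t))-F(x^*)]\le B_t(K_1). \tag{7}$$

*ii*) With $K_2=\dfrac12\Big(G+\dfrac{L}{\sqrt{1-\beta^2}}\Big)^2$,

$$\mathbb E[F(\tilde x(t))-F(x^*)]\le\frac1{A(t)}\sum_{\tau=1}^t a(\tau)\,\mathbb E\Delta(\tau)\le B_t(K_2). \tag{8}$$

*Remark 2.* Theorem 2 of Liu et al. (2022) is (7) with $K_1$ replaced by

$$K_0=M+\frac{m\sigma^2}2+\frac{2\sqrt mL\sigma}{1-\beta}=\frac{G^2}2+\frac{2L(L+\sqrt m\sigma)}{1-\beta},$$

where $M=L^2/2+2L^2/(1-\beta)$. Since $L\le G\le L+\sqrt m\sigma$ and $\sqrt{1-\beta^2}\ge1-\beta^2\ge1-\beta$, both $K_1$ and $K_2$ are at most $K_0$. So part *i*) contains their theorem, and part *ii*) gives their bound for the averaged output. When $h$ and $d$ are quadratic, the minimizer in (2) is affine in $z_i$. Then $y=\bar x$, and part *ii*) alone contains their theorem.

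The corollaries use only part *ii*).

*Corollary 1.* (Utility Loss). Under Assumptions 1–3, take $a(t)=t$ and $\gamma(t)=0$. Let $\epsilon,\delta,c$ be as in Theorem 1, let $T\ge q^2\max\{c^2,(1-\beta)^{-1}\}$, and take equality in (5). Then the algorithm is $(\epsilon,\delta)$-DP and

$$\frac1n\sum_i\mathbb E\|\tilde x_i(T)-x^*\|^2\le\frac{112\,mL^2\log(1/\delta)}{\mu^2q^2\epsilon^2}. \tag{9}$$

**Proof.** Privacy is Theorem 1. Strong convexity of $h$ and of $F$ gives, at each time,

$$\Delta\ge\frac\mu{2n}\sum_i\|x_i-\bar x\|^2+\frac\mu2\|\bar x-x^*\|^2=\frac\mu{2n}\sum_i\|x_i-x^*\|^2.$$

For the chosen parameters $a(\tau)^2/\lambda(\tau)\le2/\mu$, so $B_t(K)\le4K/(\mu(t+1))$. Also $K_2\le G^2+L^2/(1-\beta^2)\le m\sigma^2+2L^2/(1-\beta)$. By (8) and convexity of $\|\cdot\|^2$, for every $\sigma$ and $t$,

$$\frac1n\sum_i\mathbb E\|\tilde x_i(t)-x^*\|^2\le\frac8{\mu^2(t+1)}\Big(m\sigma^2+\frac{2L^2}{1-\beta}\Big). \tag{10}$$

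At $t=T$, the two terms contribute at most $96$ and $16$ to the constant in (9). ∎

*Corollary 2.* (Rate without Noise). Under Assumptions 1–3, if $a(t)=t$, $\gamma(t)=0$ and $\sigma=0$, then for all $t\ge1$

$$\frac1n\sum_i\mathbb E\|\tilde x_i(t)-x^*\|^2\le\frac{8M}{\mu^2(t+1)}.$$

**Proof.** Put $\sigma=0$ in (10). ∎

*Remark 3.* The corresponding bound of Liu et al. (2022) has $16M$ in place of $8M$ and an additional logarithmic term. That term comes from the transfer from $\tilde y$ to $\tilde x_i$, which is no longer made.

## Appendix A. PROOF OF THEOREM 1

We bound a moment of the likelihood ratio, as in Abadi et al. (2016) and Mironov (2017). Finer Taylor estimates of this kind appear in Birrell et al. (2024). Put $\ell=\log(1/\delta)$, $\alpha=1+3\ell/\epsilon>2$ and $s=L/\sigma$. The hypotheses imply $s\le1/c$.

The variables $z_i$ are functions of the inputs $\zeta_i$, so it suffices to prove privacy for the inputs. Given the earlier inputs, the $\zeta_i(t)$ are independent, and each is a uniform mixture of $q_i$ Gaussians with means of norm at most $L$. Replacing one sample changes one mean at one node, say from $u$ to $u'$. Choose coordinates so that $u-u'$ lies on the first axis.

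Let $P$ and $Q$ be the two conditional densities at that node relative to $\mathcal N(0,\sigma^2I_m)$, evaluated at $\sigma\omega$ with $\omega$ standard Gaussian. Each has expectation $1$ and is an average of terms $\exp(\langle v,\omega\rangle/\sigma-\|v\|^2/(2\sigma^2))$ with $\|v\|\le L$. With $\eta=s\|\omega\|+s^2/2$, it follows that

$$e^{-\eta}\le P,Q\le e^\eta,\qquad |P-Q|\le\frac{2s}q\,e^\eta\Big(|\omega_1|+\frac s4\Big).$$

Taylor's theorem in $P$ gives

$$P^\alpha Q^{1-\alpha}\le Q+\alpha(P-Q)+\tfrac12\alpha(\alpha-1)(P-Q)^2e^{(2\alpha-3)\eta}.$$

Taking expectations,

$$\mathbb E[P^\alpha Q^{1-\alpha}]\le1+\frac{2\alpha(\alpha-1)s^2}{q^2}\kappa(s),\qquad \kappa(s)=\mathbb E\Big[\Big(|\omega_1|+\frac s4\Big)^2e^{(2\alpha-1)\eta}\Big].$$

By dominated convergence, $\kappa(s)\to1$ as $s\to0$. Choose $c=c(m,\epsilon,\delta)$ so that $\kappa(s)\le1.02$ for $s\le1/c$.

Let $\Lambda$ be the likelihood ratio of all $T$ rounds of inputs under $D$ and $D'$. Conditioning round by round gives $\mathbb E_D\Lambda^{\alpha-1}=\mathbb E_{D'}\Lambda^\alpha\le e^{(\alpha-1)\rho}$, where, by (5) and $\ell\ge\log3$,

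$$\rho=1.02\,\frac{2\alpha Ts^2}{q^2}\le1.02\Big(\frac{\epsilon^2}{6\ell}+\frac\epsilon2\Big)\le\frac{2\epsilon}3.$$

Markov's inequality yields $\Pr_D[\Lambda>e^\epsilon]\le e^{-(\alpha-1)\epsilon/3}=\delta$. Splitting any event according to whether $\Lambda\le e^\epsilon$ completes the proof. ∎

## Appendix B. PROOF OF THEOREM 2

The function $R_\tau$ is $\lambda(\tau)$-strongly convex. Hence, if $p$ minimizes $\langle z,\cdot\rangle+R_\tau$, then for all $u\in\operatorname{dom}(h)$

$$\langle z,u-p\rangle+R_\tau(u)-R_\tau(p)\ge\frac{\lambda(\tau)}2\|u-p\|^2. \tag{B.1}$$

To see this, compare the values at $p$ and $p+\theta(u-p)$, divide by $\theta$, and let $\theta\downarrow0$. Since $h$ and $d$ are bounded below, (B.1) with $u=x^*$ also shows that $\|p\|^2$, $h(p)$ and $\gamma(\tau)d(p)$ are integrable whenever $\|z\|^2$ is. All expectations below are therefore finite.

Independently of the algorithm, draw a random edge $(I,J)$ with $\Pr[I=i,J=j]=w_{ij}/n$. Both $I$ and $J$ are uniform on the nodes. For a random vector $X$, write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$.

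*Lemma 1.* Run (2)–(3) with any doubly stochastic matrix and any inputs satisfying $\|\zeta_i(\tau)\|_{\mathbb E}\le G$. Fix $t$, replace every $x_i(t+1)$ by $x^*$, and set $r(\tau)=\|x_I(\tau+1)-x_J(\tau)\|_{\mathbb E}$. Then

$$\begin{aligned}&\sum_{\tau=1}^t a(\tau)\,\mathbb E\big[\langle\zeta_J(\tau),x_J(\tau)-x^*\rangle+h(x_J(\tau))-h(x^*)\big]\\&\qquad\le\gamma(t)d(x^*)+\sum_{\tau=1}^t\Big(a(\tau)G\,r(\tau)-\frac{\lambda(\tau)}2r(\tau)^2\Big).\end{aligned} \tag{B.2}$$

**Proof.** Define

$$V(\tau)=\mathbb E\big[\langle z_J(\tau),x_J(\tau)-x^*\rangle+R_{\tau-1}(x_J(\tau))\big].$$

Write $x^+=x_I(\tau+1)$ and omit the argument $\tau$ elsewhere. Then

$$\begin{aligned}V(\tau+1)&=\mathbb E\big[\langle z_J+a\zeta_J,\,x^+-x^*\rangle+R_\tau(x^+)\big]\\&\ge\mathbb E\big[\langle z_J,x_J-x^*\rangle+R_\tau(x_J)+a\langle\zeta_J,x^+-x^*\rangle\big]+\tfrac\lambda2r^2\\&\ge V(\tau)+a\,\mathbb E\big[\langle\zeta_J,x_J-x^*\rangle+h(x_J)\big]-aGr+\tfrac\lambda2r^2.\end{aligned}$$

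The first line uses (3) and the uniformity of $I$. The second is (B.1) with $p=x_J$ and $u=x^+$. The third uses $R_\tau\ge R_{\tau-1}+ah$ and the Cauchy–Schwarz inequality. Now sum over $\tau$, noting that $V(1)=0$ and $V(t+1)=A(t)h(x^*)+\gamma(t)d(x^*)$. ∎

We now prove the theorem, still omitting the argument $\tau$. The inputs (4) satisfy $\|\zeta_j\|_{\mathbb E}\le G$. Given the past, which determines $x_j$ and $y$, the mean of $\zeta_j$ is a subgradient $g_j$ of $f_j$ at $x_j$ with $\|g_j\|\le L$. So $\zeta_j$ may be replaced by $g_j$ in expected inner products with $x_j-x^*$ or $y-x^*$. Moreover, for every $u\in\operatorname{dom}(h)$,

$$f_j(u)-f_j(x^*)\le\langle g_j,x_j-x^*\rangle+L\|x_j-u\|. \tag{B.3}$$

**Proof of part *i*).** Averaging (3) shows that $(\bar z,y)$ is a one-node run with inputs $\bar\zeta$, and $\|\bar\zeta\|_{\mathbb E}\le G$. By (B.3),

$$f_j(y)-f_j(x^*)\le\langle g_j,y-x^*\rangle+2L\|x_j-y\|.$$

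Lemma 1 for the one-node run, with $aGr-\lambda r^2/2\le a^2G^2/(2\lambda)$, therefore gives

$$\sum_{\tau=1}^t a\,\mathbb E[F(y)-F(x^*)]\le\gamma(t)d(x^*)+\sum_{\tau=1}^t\Big(\frac{a^2G^2}{2\lambda}+2aL\|x_J-y\|_{\mathbb E}\Big). \tag{B.4}$$

The last term is handled by the comparison of Duchi et al. (2012), taken in mean square. Adding (B.1) for $(p,u)=(x_j,y)$ and $(y,x_j)$ gives $\lambda\|x_j-y\|\le\|z_j-\bar z\|$. By (3) and (6), the quantity $e(\tau)=\|z_J(\tau)-\bar z(\tau)\|_{\mathbb E}$ satisfies $e(1)=0$ and $e(\tau+1)\le\beta(e(\tau)+a(\tau)G)$. Since $a$ is non-decreasing, induction yields

$$\lambda\|x_J-y\|_{\mathbb E}\le e(\tau)\le\frac{\beta aG}{1-\beta}.$$

Substituting in (B.4) and using convexity of $F$ proves (7). ∎

**Proof of part *ii*).** The mean squared distance from any point is at least the variance. For the weights in row $i$ of $W$, this reads

$$\sum_jw_{ij}\|x_j-x_i(\tau+1)\|^2\ge\sum_jw_{ij}\|x_j-\bar x\|^2-\Big\|\sum_jw_{ij}x_j-\bar x\Big\|^2.$$

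Averaging over $i$, applying (6) and taking expectations gives $r^2\ge(1-\beta^2)\|x_J-\bar x\|_{\mathbb E}^2$. Hence Lemma 1 and (B.3) with $u=\bar x$ yield

$$\sum_{\tau=1}^t a\,\mathbb E\Delta\le\gamma(t)d(x^*)+\sum_{\tau=1}^t\Big[a\Big(G+\frac L{\sqrt{1-\beta^2}}\Big)r-\frac\lambda2r^2\Big].$$

Maximizing over $r$ bounds each bracket by $K_2a^2/\lambda$. This is the second inequality in (8), and the first follows from convexity of $f$ and $h$. ∎
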